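\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{The Minimax Regret of Kernel Bandits with\\ Adaptive Decision Sets and Delayed Feedback}
\author{Claude}
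\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
Kernel bandits model the expected reward as a linear function of infinitely many features. When the decision sets are chosen in advance, regret of order $\sqrt{T\gamma(T)}$ is achievable, where $\gamma$ is the effective dimension. When they react to the history, the best known bounds for general kernels are polynomially worse, and the cost of delayed rewards is unknown. We determine the minimax regret of this problem up to logarithmic factors, for every growth rate of the effective dimension, number of actions, horizon and maximum delay $\tau$. A polynomial-time algorithm attains it without knowing $\tau$. For $\gamma(n)\asymp n^{a}$ and polynomially large decision sets, the answer has a phase transition at $a=1/2$. Below this point the minimax regret is $T^{(2+5a)/(4+4a)}+\tau$, so adaptivity has a polynomial cost while the delay penalty is dimension-free. Above it the minimax regret is $T^{(1+a)/2}+T(\tau/T)^{1/(2a)}$. Thus, with immediate feedback, adaptivity is free exactly where the classical bound for GP-UCB is vacuous.
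\end{abstract}

\section{Introduction}
Bandit algorithms for recommendation, pricing and treatment allocation face two complications that the basic theory leaves out. Rewards arrive late. Also, the options on offer depend on earlier outcomes, because stock runs out, users return or leave, and other systems respond to what the learner has done. We call such decision sets \emph{adaptive}.

\citet{Howson2023} study delayed rewards with changing decision sets in $d$-dimensional generalised linear bandits. They prove a regret bound of $\Ot(d\sqrt{T}+d^{3/2}\E[\tau_1])$, where $T$ is the horizon and $\E[\tau_1]$ is the mean delay. They ask whether the dimension can be removed from the delay penalty, and whether high probability bounds need light-tailed delays.

The question about dimension matters most for kernel bandits, where the dimension is infinite. Its role is played by the effective dimension $\gamma(T)$, which agrees with the maximum information gain up to a logarithm and can grow as a power of $T$. A superfluous power of the dimension then changes the exponent of the regret. With adaptive decision sets, the right exponent is unknown even without delays. The standard bound for optimistic algorithms is $\Ot(\gamma(T)\sqrt{T})$, which is vacuous once $\gamma(T)\geq\sqrt{T}$. The better rate $\Ot(\sqrt{T\gamma(T)})$ has been proved for general kernels only when the decision sets are chosen in advance.

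In this paper, we find the minimax regret with both complications present. With at most $K$ actions per round and delays smaller than $\tau$, it is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
\max_{1\leq n\leq T}\left\{\sqrt{T}\,\Big(\gamma(n)\,\min\{K,\gamma(n)\}\,\min\{T/n,\gamma(n)\}\Big)^{1/4}+\frac{\min\{T,\tau\gamma(n)\}}{\sqrt{n}}\right\}.
\end{equation}
The upper bound holds for every kernel whose effective dimension is at most $\gamma$. The lower bound holds for the hardest such kernel.

\subsection{Related Work}
The bound $\Ot(\gamma(T)\sqrt{T})$ for GP-UCB is due to \citet{Srinivas2010}. \citet{Krause2011} add contexts, and \citet{Chowdhury2017} sharpen the analysis by extending the self-normalised method of \citet{Abbasi2011}. If the eigenvalues of the kernel decay as $j^{-1/a}$ and its eigenfunctions are uniformly bounded, then $\gamma(T)=\Ot(T^a)$ \citep{Vakili2021a}. For such kernels, \citet{Whitehouse2023} tune the regulariser to obtain $\Ot(T^{1/2+a/(1+a)})$. Their confidence bounds are uniform over actions, so they also apply to adaptive decision sets. To our knowledge, this is the best existing guarantee for large adaptive sets and general kernels of this class. \citet{Valko2013} obtain $\Ot(\sqrt{T\gamma(T)})$, by an argument that needs the sets to be independent of the noise. The gap between the two rates motivates the open problem of \citet{Vakili2021b} on confidence intervals. \citet{Lattimore2023} shows that the usual intervals cannot be improved in general, which does not determine the achievable regret.

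The closest work is that of \citet{Jin2026}, who studies adaptive decision sets in dimension $d\leq\sqrt{T}$ without delays. He shows that the minimax regret is $\min\{K,d\}^{1/4}\sqrt{dT}$ up to logarithms, using algorithms that run in exponential time. One part of our lower bound adapts his construction. With no restriction on the dimension, \citet{Abe1999} prove an upper bound of order $K^{1/2}T^{3/4}$ and a lower bound of order $K^{1/4}T^{3/4}$. The reduction of \citet{Foster2020} gives the same upper bound.

For delayed generalised linear bandits, \citet{Zhou2019} obtain a penalty that grows with the horizon, and \citet{Howson2023} make it additive. With a single fixed decision set, dimension-free penalties are known for kernel bandits \citep{Vakili2023} and for linear bandits under several delay models \citep{Schlisselberg2026}. Both works eliminate actions in phases, which relies on the set being fixed. For changing sets in dimension $d$ and feedback in batches of length $\tau$, \citet{Han2020} prove that the penalty lies between $\min\{\tau\sqrt{d},\sqrt{\tau T}\}$ and $\Ot(\tau d)$.

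\subsection{Contributions}
We give a polynomial-time algorithm that attains \eqref{eq:rate} with high probability (Theorem~\ref{thm:upper}), and we prove a matching lower bound (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). The delays are unknown and may be adversarial. For independent delays with any common distribution, the median can replace the maximum (Corollary~\ref{cor:median}). Our results concern linear rewards in the feature space, and we do not treat nonlinear link functions.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
$\gamma(n)$ & Range & Earlier bound, no delay & Minimax regret, with delay\\
\midrule
$n^a$, $a\leq\frac12$ & $K\geq T^a$ & $T^{\frac12+\frac{a}{1+a}}$ & $T^{\frac12+\frac{3a}{4(1+a)}}+\tau$\\
$n^a$, $\frac12\leq a<1$ & $K\geq T^a$ & $T^{\frac12+\frac{a}{1+a}}$ & $T^{\frac{1+a}{2}}+T(\tau/T)^{\frac{1}{2a}}$\\
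$n$ (any kernel) & $K\leq T$ & $K^{1/2}T^{3/4}$ & $K^{1/4}T^{3/4}+\sqrt{\tau T}$\\
$\min\{n,d\}$ & $K\leq d\leq\sqrt{T}$ & $K^{1/4}\sqrt{dT}$ & $K^{1/4}\sqrt{dT}+\min\{\tau\sqrt{d},\sqrt{\tau T}\}$\\
\bottomrule
\end{tabular}
\caption{Special cases of \eqref{eq:rate}, up to factors polylogarithmic in $K$ and $T$. The earlier bounds are from \citet{Whitehouse2023} (first two rows), \citet{Abe1999} and \citet{Jin2026}.}
\label{table}
\end{table}

Table~\ref{table} lists the main consequences. Consider large decision sets and immediate feedback. For $a\geq1/2$, the rate $\sqrt{T\gamma(T)}$ is achievable against adaptive sets. For $0<a<1/2$, no algorithm achieves it. The same threshold settles the first question of \citet{Howson2023} in this setting: the undelayed rate plus $\Ot(\tau)$ is achievable for $a\leq1/2$ and is not achievable for $1/2<a<1$. The third row closes the gap left by \citet{Abe1999}.

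The upper bound rests on three ideas. First, an adaptive environment can choose a decision set that exploits past noise, but it cannot exploit future noise. We therefore test our estimate on each \emph{old} decision set, using only rewards generated after that set was chosen. Second, we split these tests along the spectrum of the sampling covariance and give each band its own step size. This produces the maximum over scales in \eqref{eq:rate}. Third, our estimates have small total squared movement. A chaining argument turns this into accuracy on the \emph{current} decision set, and the same property controls the cost of the delays.

\section{Problem Formulation}
We identify each action, together with its context, with its feature vector. The domain $\X$ is then a subset of the unit ball of a separable real Hilbert space, and the kernel is the inner product. The expected reward of $x$ is $\ip{x,\theta^*}$, where $\theta^*$ is unknown and $\norm{\theta^*}\leq1$. If $X_t$ is the action played in round $t$ and $X_t^*$ is a best action in the decision set $\A_t$, the regret is
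\[
\hat R_T=\sum_{t=1}^T\hat r_t,\qquad \hat r_t=\ip{X_t^*-X_t,\theta^*}.
\]

\subsection{Delayed Feedback Learning Setting}
Fix $T,K\geq2$. Each round $t\in\{1,\dots,T\}$ has four steps.
\begin{enumerate}
\item The environment reveals a non-empty set $\A_t\subset\X$ of at most $K$ actions. This set may be random and may depend on $\theta^*$ and on all earlier actions and rewards.
\item The learner chooses a distribution $p_t$ on $\A_t$ and plays $X_t\sim p_t$.
\item The environment generates the reward $Y_t=\ip{X_t,\theta^*}+\eta_t$ and a delay $\tau_t\geq0$. The delay may depend on everything so far, including $Y_t$.
\item The learner observes every pair $(s,Y_s)$ with $\ceil{s+\tau_s}=t$.
\end{enumerate}
Let $\tau=\min\{T,1+\max_t\ceil{\tau_t}\}$, so that $\tau=1$ means immediate feedback. Let $m(t)$ be the largest $m\in\{0,\dots,t-1\}$ such that $Y_1,\dots,Y_m$ have all arrived before round $t$. Then $m(t)$ is non-decreasing and $t-m(t)\leq\tau$. The $\sigma$-algebra $\mathcal F_t$ contains everything generated before $X_t$ is drawn, including $\A_t$, $p_t$ and the rewards still in transit. We write $\E_t$ for expectation given $\mathcal F_t$.

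\subsection{Assumptions}
\begin{assumption}[Subgaussian Noise]\label{ass:noise}
For all $t$ and all $u\in\mathbb R$, $\E[\exp(u\eta_t)\mid\mathcal F_t,X_t]\leq\exp(u^2/2)$.
\end{assumption}

A \emph{profile} is a non-decreasing function $\gamma:[1,\infty)\to[1,\infty)$ such that $\gamma(1)=1$ and $\gamma(n)/n$ is non-increasing. Every profile is continuous. A \emph{covariance} is an operator $\sum_xq(x)xx^\top$, where $q$ is a finitely supported distribution on $\X$.

\begin{assumption}[Effective Dimension]\label{ass:dim}
The learner knows a profile $\gamma$ such that, for every covariance $\Sigma$ and every $n\geq1$,
\[
\Tr\big(\Sigma(\Sigma+I/n)^{-1}\big)\leq\gamma(n).
\]
\end{assumption}

Every domain satisfies Assumption~\ref{ass:dim} with $\gamma(n)=n$, and every $d$-dimensional domain satisfies it with $\gamma(n)=\min\{n,d\}$. The smallest valid profile is the supremum of the left-hand side, truncated below at one. Lemma~\ref{lem:logdet} relates it to the maximum information gain.

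\subsection{Notation}
We write $\norm{x}_A^2=\ip{x,Ax}$ and use $\preceq$ for the positive semi-definite order. Every operator below is a multiple of the identity plus an operator of finite rank. The letters $C$ and $c$ denote positive universal constants whose values may change. For a confidence level $\delta\in(0,1)$, let $L=\log(KT/\delta)$. The two quantities that govern the regret are
\begin{align}
\Gamma&=\max_{1\leq n\leq T}\sqrt{\gamma(n)\,\min\{K,\gamma(n)\}\,\min\{T/n,\gamma(n)\}},\label{eq:Gamma}\\
\Psi&=\max_{1\leq n\leq T}\frac{\min\{T,\tau\gamma(n)\}}{\sqrt n},\label{eq:Psi}
\end{align}
where $n$ ranges over the reals. The rate \eqref{eq:rate} is within a factor of two of $\sqrt{T\Gamma}+\Psi$. Taking $n=1$ shows that $\Gamma\geq1$ and $\Psi\geq\tau$.

\section{Delayed Hindsight Regression}\label{sec:alg}
This section describes our algorithm and bounds its regret. We begin with its parameters. Let $\lambda\in[1,T]$ solve $\lambda=\gamma(T/\lambda)$, and put $J=\ceil{\log_2\lambda}$ and $\epsilon=L^4\sqrt{\Gamma/T}$. For $0\leq j\leq J$, define scales, dimensions and step sizes by
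\[
n_j=\min\{2^jT/\lambda,\,T\},\qquad D_j=\min\{K,\gamma(n_j)\},\qquad
\rho_j=\begin{cases}\sqrt{D_0}&j=0,\\ \lambda\sqrt{n_j/T}&j\geq1.\end{cases}
\]
Note that $n_J=T$ and that $\rho_j\leq\lambda$ for all $j$.

The algorithm builds estimates $\hat\theta_0=0,\hat\theta_1,\dots$ in the unit ball, where $\hat\theta_m$ uses the data of rounds $1,\dots,m$. In round $t$, the latest available estimate is $\hat\theta_{m(t)}$. It defines the estimated gap, weight and weighted feature of each $x\in\A_t$:
\begin{equation}\label{eq:weights}
g_t(x)=\max_{x'\in\A_t}\ip{x'-x,\hat\theta_{m(t)}},\qquad w_t(x)=\frac{\epsilon}{\epsilon+g_t(x)},\qquad\phi_t(x)=\sqrt{w_t(x)}\,x.
\end{equation}
This is inverse gap weighting \citep{Abe1999,Foster2020}, in the form used by \citet{Zhu2022}. Once $p_t$ is chosen, we set
\[
\Sigma_t=\sum_{x\in\A_t}p_t(x)xx^\top,\qquad V_t=\lambda I+\sum_{s=1}^t\Sigma_s.
\]
The learner knows both operators regardless of the delays.

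Finally, we split the spectrum of $\Sigma_t$ into bands. Let $P_{t,0}$ be the spectral projection of $\Sigma_t$ for $[1/n_0,1]$. For $1\leq j\leq J$, let $P_{t,j}$ be the projection for $[1/n_j,1/n_{j-1})$, and let $P_{t,J+1}$ be the projection for $[0,1/T)$. These projections sum to the identity. We write
\[
\Sigma_{t,j}=P_{t,j}\Sigma_t,\qquad v_{t,j}(x)=P_{t,j}\phi_t(x),\qquad\sigma_{t,j}=\max_{x\in\A_t}\norm{v_{t,j}(x)}_{V_t^{-1}}.
\]
All of these quantities are $\mathcal F_t$-measurable.

\subsection{Estimation Procedure}
Fix a round $s$, an action $x\in\A_s$ and a band $j\leq J$, and let $v=v_{s,j}(x)$. We estimate $\ip{v,\theta^*}$ from rounds $s,s+1,\dots$ alone. Starting from $z_s=v$, define
\begin{equation}\label{eq:forward}
y_r=\rho_jV_r^{-1}z_r,\qquad z_{r+1}=z_r-\Sigma_{r,j}y_r\qquad(r\geq s).
\end{equation}
Given $\mathcal F_r$, the variable $\ip{y_r,P_{r,j}X_r}Y_r$ has mean $\ip{z_r-z_{r+1},\theta^*}$. Thus $z_r$ is the part of $v$ that remains to be estimated before round $r$. Predictable weights of this kind go back to the $W$-decorrelation of \citet{Deshpande2018}. For $t\geq s$, a vector $\theta$ passes the \emph{test} $(s,x,j,t)$ if
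\begin{equation}\label{eq:test}
\abs[\Big]{\sum_{r=s}^t\ip{y_r,P_{r,j}X_r}Y_r-\ip{v-z_{t+1},\theta}}\leq\beta\sqrt{\rho_j}\,\norm{v}_{V_s^{-1}},\qquad\beta=3+\log\frac{12KT^3}{\delta}.
\end{equation}
The confidence set $\Cset_m$ consists of the vectors in the unit ball that pass every test with $t\leq m$. These sets are closed, convex and decreasing in $m$.

To select a point of $\Cset_m$, we regress on the predictions of an online learner, as in \citet{Abbasi2012}. The online learner is a variant of the online Newton step \citep{Hazan2007}, with $\bar\theta_0=0$ and
\begin{equation}\label{eq:ons}
\bar\theta_t=\argmin_{\norm{\theta}\leq1}\norm[\big]{\theta-\bar\theta_{t-1}-V_t^{-1}X_t\big(Y_t-\ip{X_t,\bar\theta_{t-1}}\big)}_{V_t}.
\end{equation}
Our estimate is
\begin{equation}\label{eq:estimate}
\hat\theta_m=\argmin_{\theta\in\Cset_m}\mathcal L_m(\theta),\qquad\mathcal L_m(\theta)=\lambda\norm{\theta}^2+\sum_{s=1}^m\norm{\theta-\bar\theta_{s-1}}_{\Sigma_s}^2,
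\end{equation}
with $\hat\theta_m=0$ if $\Cset_m$ is empty. The analysis uses $\hat\theta_m$ for all $m\leq T$, including those whose rewards do not arrive in time.

\begin{lemma}\label{lem:conf}
With probability at least $1-5\delta/6$, we have $\theta^*\in\Cset_T$ and $F\coloneqq\mathcal L_T(\theta^*)\leq CL^2\lambda$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conf}.
\end{proof}

\subsection{Delayed Hindsight Regression for Kernel Bandits}
Algorithm~\ref{alg} specifies how $p_t$ is chosen. Since $g_t\leq2$ and $\epsilon\geq T^{-1/2}$, all weights lie in $[1/(3T),1]$. Hence the \emph{levels}
\[
\A_{t,i}=\{x\in\A_t:2^{-i-1}<w_t(x)\leq2^{-i}\},\qquad0\leq i\leq\lfloor\log_2(3T)\rfloor,
\]
partition $\A_t$. The exploration distribution is a mixture of $Q=J+\lfloor\log_2(3T)\rfloor+3\leq CL$ components.

\begin{algorithm}[h]
\caption{Delayed Hindsight Regression}\label{alg}
\begin{algorithmic}
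\STATE \textbf{Input:} $T$, $K$, the profile $\gamma$ and $\delta\in(0,1)$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Compute $\hat\theta_{m(t)}$ from \eqref{eq:estimate}. Observe $\A_t$, compute \eqref{eq:weights} and pick $\hat x_t$ with $g_t(\hat x_t)=0$.
\STATE Let $q_t$ be the uniform mixture of the following $Q$ distributions on $\A_t$:
\STATE \quad (i) for each $0\leq j\leq J$, a maximiser of $q\mapsto\log\det\big(I+n_j\sum_xq(x)\phi_t(x)\phi_t(x)^\top\big)$;
\STATE \quad (ii) a point mass at a maximiser of $\norm{\phi_t(x)}_{V_{t-1}^{-1}}$;
\STATE \quad (iii) for each level, a point mass at a maximiser of $\norm{x}_{V_{m(t)}^{-1}}$ in it (at $\hat x_t$ if it is empty).
\STATE Draw $x\sim q_t$. Play $X_t=x$ with probability $w_t(x)$, and $X_t=\hat x_t$ otherwise.
\STATE Let $p_t$ be the law of $X_t$. Update $V_t$ and record the rewards that arrive.
\ENDFOR
\end{algorithmic}
\end{algorithm}

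Component (i) is a regularised optimal design \citep{Kiefer1960,Camilleri2021}, and it makes the tests sensitive to an error at any action. Component (ii) keeps the thresholds in \eqref{eq:test} small. Component (iii) is needed only for the delays.

All computations take place in the span of at most $KT$ feature vectors, so they need only the Gram matrix. Each round requires one eigendecomposition, polynomially many arithmetic operations, and polynomially many convex programmes of polynomial size. In particular, \eqref{eq:estimate} minimises a convex quadratic over a ball intersected with at most $(J+1)KT^2$ slabs. This is the sense in which the algorithm runs in polynomial time; we treat these standard subproblems as solved exactly.

\subsection{Regret Bounds for Delayed Hindsight Regression}
\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:noise} and \ref{ass:dim} hold. Then, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
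\[
\hat R_T\leq CL^4\big(\sqrt{T\Gamma}+\Psi\big).
\]
\end{theorem}

\begin{proof}
We have $g_t(X_t)\in[0,2]$ and $\E_t[g_t(X_t)]=\sum_xq_t(x)w_t(x)g_t(x)\leq\epsilon$. By Lemma~\ref{lem:chernoff},
\begin{equation}\label{eq:gaps}
\sum_{t=1}^Tg_t(X_t)\leq2\epsilon T+2\log(6/\delta)
\end{equation}
with probability at least $1-\delta/6$. The rest of the proof is deterministic, and takes place on the intersection of this event with that of Lemma~\ref{lem:conf}.

First, we bound the regret of one round. Define
\[
H_t(u)=\max_{x\in\A_t}\Big\{\abs{\ip{x,u}}-\tfrac12\big(\epsilon+g_t(x)\big)\Big\}.
\]
By the AM--GM inequality, every $x\in\A_t$ satisfies
\begin{equation}\label{eq:amgm}
\abs{\ip{x,u}}-\tfrac12\big(\epsilon+g_t(x)\big)\leq\frac{\ip{x,u}^2}{2(\epsilon+g_t(x))}=\frac{\ip{\phi_t(x),u}^2}{2\epsilon}.
\end{equation}
Split $\theta^*-\hat\theta_{m(t)}$ into the estimation error $e_t=\theta^*-\hat\theta_t$ and the delay error $\Delta_t=\hat\theta_t-\hat\theta_{m(t)}$. For every $x\in\A_t$, we have $\abs{\ip{x,e_t+\Delta_t}}\leq\epsilon+g_t(x)+H_t(e_t)+H_t(\Delta_t)$. Therefore,
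\begin{equation}\label{eq:round}
\hat r_t=g_t(X_t)-g_t(X_t^*)+\ip{X_t^*-X_t,e_t+\Delta_t}\leq2\epsilon+2g_t(X_t)+2H_t(e_t)+2H_t(\Delta_t).
\end{equation}
Both errors are controlled by the movement of the estimates. Let $F_t=\mathcal L_t(\hat\theta_t)$ for $0\leq t\leq T$, and set $\hat\theta_{T+1}=\theta^*$ and $F_{T+1}=F$.

\begin{lemma}\label{lem:move}
For $0\leq s<t\leq T+1$, we have $\hat\theta_t\in\Cset_s$ and $\norm{\hat\theta_t-\hat\theta_s}_{V_s}^2\leq F_t-F_s$.
\end{lemma}
\begin{proof}
The sets are nested and contain $\theta^*$, so $\hat\theta_t\in\Cset_s$. The quadratic $\mathcal L_s$ has Hessian $2V_s$, and $\hat\theta_s$ minimises it over this convex set. Hence $\mathcal L_s(\hat\theta_t)\geq F_s+\norm{\hat\theta_t-\hat\theta_s}_{V_s}^2$. The objectives increase with time, so $F_t\geq\mathcal L_s(\hat\theta_t)$.
\end{proof}

For the estimation error we need two more lemmas. The first records what exploration achieves. The second shows that two vectors in the confidence set nearly agree on past decision sets. It is a bound on a sum over rounds, because later data need not be informative about any one old set.

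\begin{lemma}\label{lem:explore}
For all $t$, all $x\in\A_t$, all vectors $u$ and all $0\leq j\leq J$:
\begin{itemize}
\item[(a)] $\ip{v_{t,j}(x),u}^2\leq2QD_j\norm{u}_{\Sigma_{t,j}}^2$;
\item[(b)] $\rho_j\sum_{s=1}^T\sigma_{s,j}^2\leq CL^2\Gamma$, \ $\lambda D_j/\rho_j\leq\Gamma$ \ and \ $\lambda\leq\Gamma$;
\item[(c)] $\norm{v_{t,J+1}(x)}^2\leq2Q\Gamma/T$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:missing}.
\end{proof}

\begin{lemma}\label{lem:diam}
Let $\theta,\theta'\in\Cset_t$, let $\mathcal I\subset\{1,\dots,t\}$ and let $0\leq j\leq J$. Then
\[
\sum_{s\in\mathcal I}\max_{x\in\A_s}\ip{v_{s,j}(x),\theta'-\theta}^2\leq8\beta^2\rho_j\sum_{s\in\mathcal I}\sigma_{s,j}^2+\frac{4QD_j}{\rho_j}\norm{\theta'-\theta}_{V_t}^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:missing}.
\end{proof}

Lemma~\ref{lem:diam} concerns one pair of vectors, whereas $e_s$ changes with $s$. We bridge this gap with a dyadic decomposition, as in the proof of the Rademacher--Menshov inequality. Let $h^*=\ceil{\log_2T}$, and define
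\[
t_h(s)=\min\{T,2^h\ceil{s/2^h}\}\quad(0\leq h\leq h^*),\qquad t_{h^*+1}(s)=T+1.
\]
Since $t_0(s)=s$, we have $e_s=\sum_{h=0}^{h^*}\big(\hat\theta_{t_{h+1}(s)}-\hat\theta_{t_h(s)}\big)$.

Fix $h$ and group the rounds $s$ by the value $t=t_h(s)$, which is at least $s$. Within a group, $t'=t_{h+1}(s)$ is constant. If $h<h^*$, then $t'$ is either $t$ or the next value taken by $t_h$. If $h=h^*$, there is only one group. The intervals $(t,t']$ of different groups are therefore disjoint. By Lemma~\ref{lem:move}, both $\hat\theta_t$ and $\hat\theta_{t'}$ lie in $\Cset_t$, and the quantities $\norm{\hat\theta_{t'}-\hat\theta_t}_{V_t}^2$ sum over the groups to at most $F$. Apply Lemma~\ref{lem:diam} to each group, and Cauchy--Schwarz to the sum over $h$. For every $j\leq J$, this gives
\[
\sum_{s=1}^T\max_{x\in\A_s}\ip{v_{s,j}(x),e_s}^2\leq(h^*+1)^2\bigg(8\beta^2\rho_j\sum_{s=1}^T\sigma_{s,j}^2+\frac{4QD_jF}{\rho_j}\bigg)\leq CL^6\Gamma,
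\]
where the last step uses Lemmas~\ref{lem:conf} and \ref{lem:explore}(b). For $j=J+1$, the left-hand side is at most $8Q\Gamma$, by Lemma~\ref{lem:explore}(c) and $\norm{e_s}\leq2$. Now $\phi_s(x)$ is the sum of the $J+2\leq CL$ vectors $v_{s,j}(x)$. Cauchy--Schwarz and \eqref{eq:amgm} yield
\begin{equation}\label{eq:est}
\sum_{t=1}^TH_t(e_t)\leq\frac{1}{2\epsilon}\sum_{t=1}^T\max_{x\in\A_t}\ip{\phi_t(x),e_t}^2\leq\frac{CL^8\Gamma}{\epsilon}.
\end{equation}

It remains to bound the delay error. Since $t-m(t)\leq\tau$, Lemma~\ref{lem:move} gives
\begin{equation}\label{eq:delaymove}
\sum_{t=1}^T\norm{\Delta_t}_{V_{m(t)}}^2\leq\sum_{t=1}^T\big(F_t-F_{m(t)}\big)\leq\tau F.
\end{equation}
Call $x\in\A_t$ \emph{uncertain} if $\norm{\phi_t(x)}_{V_{m(t)}^{-1}}^2>1/\tau$. The next lemma is an elliptical potential lemma for these actions.

\begin{lemma}\label{lem:delay}
Let $b_t$ be the largest value of $\norm{x}_{V_{m(t)}^{-1}}^2$ over the uncertain actions of round $t$, with $b_t=0$ if there are none. Then $\sum_{t=1}^Tb_t\leq CL^4\Psi^2/(\lambda\tau)$.
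\end{lemma}
\begin{proof}
See Appendix~\ref{app:missing}.
\end{proof}

We use Cauchy--Schwarz directly for the uncertain actions, and after \eqref{eq:amgm} for the others. This gives
\[
H_t(\Delta_t)\leq\sqrt{b_t}\,\norm{\Delta_t}_{V_{m(t)}}+\frac{\norm{\Delta_t}_{V_{m(t)}}^2}{2\epsilon\tau}.
\]
By \eqref{eq:delaymove}, Lemma~\ref{lem:delay} and $F\leq CL^2\lambda\leq CL^2\Gamma$,
\begin{equation}\label{eq:del}
\sum_{t=1}^TH_t(\Delta_t)\leq\sqrt{\tau F\sum\nolimits_tb_t}+\frac{F}{2\epsilon}\leq CL^3\Psi+\frac{CL^2\Gamma}{\epsilon}.
\end{equation}
Summing \eqref{eq:round} and inserting \eqref{eq:gaps}, \eqref{eq:est} and \eqref{eq:del} shows that $\hat R_T\leq C(\epsilon T+L+L^8\Gamma/\epsilon+L^3\Psi)$. The theorem follows from $\epsilon=L^4\sqrt{\Gamma/T}$.
\end{proof}

For independent delays, the windowing idea of \citet{Vernade2020} removes the dependence on the longest delay. No tail or moment condition is needed, which answers the second question of \citet{Howson2023} in our setting.

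\begin{corollary}\label{cor:median}
Suppose also that the delays have a common distribution and that $\tau_t$ is independent of $(\mathcal F_t,X_t,Y_t)$. Let $\tau_{\mathrm{med}}$ be the smallest integer with $\Prob(\tau_1\leq\tau_{\mathrm{med}})\geq1/2$. There is a polynomial-time learner that does not know this distribution and, with probability at least $1-2\delta$, satisfies the bound of Theorem~\ref{thm:upper} with $\min\{T,1+\tau_{\mathrm{med}}\}$ in place of $\tau$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:missing}.
\end{proof}

\begin{remark}
Infinite decision sets are covered when $\X$ can be partitioned into $K$ cells of diameter at most $1/T$. Keeping one available action from each cell adds at most one to the regret. For a H\"older continuous kernel on a bounded Euclidean domain of fixed dimension, $K$ is polynomial in $T$.
\end{remark}

\section{Lower Bounds}
We now show that both terms of Theorem~\ref{thm:upper} are necessary. Say that $\X$ \emph{contains a $(d,n)$-cube} if it has points $x_z$, indexed by $z\in\{-1,1\}^d$, with the following property. For every $\vartheta\in\mathbb R^d$ with $\norm{\vartheta}^2\leq1/n$, some $\theta$ with $\norm{\theta}\leq1$ satisfies $\ip{x_z,\theta}=\ip{z,\vartheta}$ for all $z$. Taking $\vartheta=z/\sqrt{dn}$ shows that this forces $d\leq n$.

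\begin{theorem}\label{thm:lower}
Suppose that $\X$ contains a $(d,n)$-cube, where $d$ is a power of two and $n\leq T$. Let $\tau\in\{1,\dots,T\}$. For every learner, there is an environment with standard Gaussian noise and delays at most $\tau-1$ in which
\[
\E[\hat R_T]\geq c\left(\sqrt T\,\big(d\,\min\{K,d\}\,\min\{T/n,d\}\big)^{1/4}+\frac{\min\{T,\tau d\}}{\sqrt n}\right).
\]
\end{theorem}

\begin{proof}
We identify $x_z$ with $z$ and $\theta^*$ with $\vartheta$. It suffices to obtain each term in a separate environment.

For the second term, we offer a new direction every $\tau$ rounds, as \citet{Han2020} do for batches. Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix, and let $\vartheta=\sum_i\xi_ih_i/(d\sqrt n)$ for independent uniform signs $\xi_i$. Then $\norm{\vartheta}^2=1/n$ and $\ip{h_i,\vartheta}=\xi_i/\sqrt n$. Set every delay to $\tau-1$, and offer $\{h_i,-h_i\}$ throughout the $i$-th block of $\tau$ rounds, for $i\leq d$. No reward that depends on $\xi_i$ arrives before the last decision of this block. Each of the first $\min\{T,\tau d\}$ rounds thus has expected regret $1/\sqrt n$.

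For the first term, we set every delay to zero. Let $d_0$ be a large universal constant. If $d<d_0$, a lower bound of $c\sqrt T$ suffices. Offer $\{h_1,-h_1\}$ in every round, and let $\vartheta=\pm h_1/(4d\sqrt T)$ with a uniform sign. The two laws of the observations have relative entropy $1/8$. By Pinsker's inequality, each round incurs regret $1/(2\sqrt T)$ with probability at least $3/8$.

For $d\geq d_0$, we adapt the construction of \citet{Jin2026}, which hides among random actions one that is correlated with the learner's current error. Our version uses vertices of the cube and allows a smaller parameter norm. Put $k=\min\{K,d\}$ and $\mu=\min\{T/n,d\}$. For a small universal constant $b\leq1/8$, define
\[
\sigma^2=\frac{b^2\mu}{dT},\qquad M=\ceil[\big]{8b\sqrt{\mu d/k}},\qquad\alpha=\frac{1}{2\sigma\sqrt M},\qquad\Delta=\frac{\sigma d}{16\sqrt M}.
\]
Note that $M\leq d\leq T$. Draw $\vartheta\sim\mathcal N(0,\sigma^2I)$ and divide the rounds into $M$ blocks, each of length at most $2T/M$.

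At the start of a block, let $\mathcal G$ contain all earlier actions and rewards, together with the variables $i^*,g_1,\dots,g_k$ (defined next) of all earlier blocks. Lemma~\ref{lem:planted} shows that $\vartheta\mid\mathcal G\sim\mathcal N(\bar\vartheta,S)$ for some $S\preceq\sigma^2I$. Draw $i^*$ uniformly from $\{1,\dots,k\}$, and then draw independently
\begin{equation}\label{eq:plant}
g_{i^*}\sim\mathcal N\big(\alpha(\vartheta-\bar\vartheta),\,I-\alpha^2S\big),\qquad g_i\sim\mathcal N(0,I)\quad(i\neq i^*).
\end{equation}
Throughout the block, offer the sign vectors $z_i=\operatorname{sign}(g_i)$ for $i\leq k$.

\begin{lemma}\label{lem:planted}
At the start of every block, the law of $\vartheta$ given $\mathcal G$ is Gaussian, with covariance $S\preceq\sigma^2I$ and $\Tr(S)\geq d\sigma^2/2$. For suitable universal $b$ and $d_0$, every round $t$ satisfies
\[
\Prob\big(\hat r_t\geq\Delta\text{ and }\norm{\vartheta}^2\leq1/n\big)\geq1/4.
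\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:missing}.
\end{proof}

Regret is non-negative, so some fixed $\vartheta$ with $\norm{\vartheta}^2\leq1/n$ has expected regret at least $T\Delta/4$. For this $\vartheta$, the construction is a valid adaptive environment. Since $\mu d/k\geq1$, we have $M\leq2\sqrt{\mu d/k}$. Hence $T\Delta\geq c\sqrt T(dk\mu)^{1/4}$, as required.
\end{proof}

\begin{corollary}\label{cor:minimax}
For every profile $\gamma$, all $T,K\geq2$ and all $\tau\in\{1,\dots,T\}$,
\[
c\big(\sqrt{T\Gamma}+\Psi\big)\leq\sup_{\X}\ \inf_{\mathrm{learner}}\ \sup_{\mathrm{environment}}\E[\hat R_T]\leq C\log^4(KT)\big(\sqrt{T\Gamma}+\Psi\big).
\]
Here $\X$ ranges over the domains satisfying Assumption~\ref{ass:dim}, and the environments satisfy Assumption~\ref{ass:noise} and have delays at most $\tau-1$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\delta=1/T$. For the lower bound, fix $n\in[1,T]$ and let $d$ be the largest power of two with $d\leq\gamma(n)$. The domain $\{-n^{-1/2},n^{-1/2}\}^d$ lies in the unit ball and contains a $(d,n)$-cube. For all $u\geq1$, its covariances satisfy $\Tr(\Sigma(\Sigma+I/u)^{-1})\leq\min\{d,ud/n\}\leq\gamma(u)$, by the two monotonicity properties of a profile. Apply Theorem~\ref{thm:lower} at the maximisers of \eqref{eq:Gamma} and \eqref{eq:Psi}.
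\end{proof}

\begin{remark}
To obtain the first two rows of Table~\ref{table}, let $\gamma(n)=n^a$ and $K\geq T^a$. The function maximised in \eqref{eq:Gamma} is $n^{3a/2}$ up to $n=T^{1/(1+a)}$, and $\sqrt T\,n^{a-1/2}$ afterwards. The function maximised in \eqref{eq:Psi} is $\tau n^{a-1/2}$ up to $n=(T/\tau)^{1/a}$, and decreases afterwards. The sign of $a-1/2$ decides where both maxima lie. If $a>1/2$ and $(T/\tau)^{1/a}>T$, then $\Psi$ and $T(\tau/T)^{1/(2a)}$ are both at most $\sqrt T$, so neither affects the rate.
\end{remark}

\begin{remark}
For each $a\in(0,1)$, one kernel with polynomial eigendecay and bounded eigenfunctions gives the lower bound at all large horizons. On $\{-1,1\}^{\mathbb N}$, take the kernel $\sum_j\nu_jz_jz_j'$, where $\nu_j\propto j^{-1/a}$ and $\sum_j\nu_j=1$. Its effective dimension at $n$ is at most $\min_m\{m+n\sum_{j>m}\nu_j\}=\mathcal O(n^a)$. It contains a $(d,n)$-cube whenever $\nu_d\geq1/n$, which allows $d\asymp n^a$.
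\end{remark}

\section{Conclusion}
We have determined, up to logarithmic factors, the minimax regret of kernel bandits with adaptive decision sets and delayed rewards, and have attained it in polynomial time. The answer depends on the effective dimension at every scale up to the horizon. When the effective dimension grows more slowly than $\sqrt n$, adaptivity is costly and the delay penalty is linear in the delay. When it grows faster, adaptivity is free and long delays cost more.

Several questions remain. Our lower bound concerns the hardest kernel with a given profile, and a particular kernel may be easier. A characterisation for each kernel would need finer information than the effective dimension. Our tests are linear in the parameter, and we do not know whether the same rates hold for nonlinear link functions. Finally, we have not optimised the logarithmic factors or the running time, and we have not evaluated the algorithm experimentally.

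\appendix
\section{Confidence Sets}\label{app:conf}
\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We first show that $\theta^*$ passes every test. Enumerate each decision set when it is revealed, and fix a test $(s,x,j,t)$. If $v=0$, the test is passed trivially. Otherwise, for $s\leq r\leq t$, put
\[
\omega_r=\frac{\ip{y_r,P_{r,j}X_r}}{\sqrt{\rho_j}\,\norm{v}_{V_s^{-1}}}.
\]
Lemma~\ref{lem:energy}(a) gives $\sum_r\E_r[\omega_r^2]\leq1$. Together with $\rho_j\leq\lambda$, it also gives
\[
\norm{y_r}\leq\rho_j\lambda^{-1/2}\norm{z_r}_{V_r^{-1}}\leq\sqrt{\rho_j}\,\norm{v}_{V_s^{-1}},
\]
so $\abs{\omega_r}\leq1$. Let $f_r=\ip{X_r,\theta^*}\in[-1,1]$. By Assumption~\ref{ass:noise} and the inequality $e^u\leq1+u+u^2$ for $\abs{u}\leq3/2$,
\[
\E_r\big[e^{\omega_rY_r}\big]\leq\E_r\big[e^{\omega_rf_r+\omega_r^2/2}\big]\leq\exp\big(\E_r[\omega_rf_r]+3\E_r[\omega_r^2]\big).
\]
The same holds with $-\omega_r$ in place of $\omega_r$. Hence $Z=\sum_r(\omega_rY_r-\E_r[\omega_rf_r])$ satisfies $\E[e^{\pm Z}]\leq e^3$, and so $\Prob(\abs{Z}>\beta)\leq2e^{3-\beta}=\delta/(6KT^3)$. The conditional means telescope:
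\[
\sum_{r=s}^t\E_r\big[\ip{y_r,P_{r,j}X_r}f_r\big]=\sum_{r=s}^t\ip{\Sigma_{r,j}y_r,\theta^*}=\ip{v-z_{t+1},\theta^*}.
\]
Thus $\abs{Z}\leq\beta$ is exactly \eqref{eq:test} for $\theta^*$. There are at most $(J+1)KT^2\leq KT^3$ tests, so $\theta^*\in\Cset_T$ with probability at least $1-\delta/6$.

Next, we bound $F$. Let $\bar e_t=\bar\theta_t-\theta^*$, $u_t=\ip{X_t,\bar e_{t-1}}\in[-2,2]$ and $W=\sum_t\E_t[u_t^2]$, so that $F\leq\lambda+W$. The projection in \eqref{eq:ons} does not increase the $V_t$-distance to $\theta^*$. Therefore,
\[
\norm{\bar e_t}_{V_t}^2\leq\norm{\bar e_{t-1}}_{V_{t-1}}^2+\E_t[u_t^2]+2u_t(\eta_t-u_t)+(\eta_t-u_t)^2\norm{X_t}_{V_t^{-1}}^2.
\]
Summing over $t$ gives
\begin{equation}\label{eq:onssum}
0\leq\lambda+W+2\sum_tu_t\eta_t-2\sum_tu_t^2+\max_t(\eta_t-u_t)^2\sum_t\norm{X_t}_{V_t^{-1}}^2.
\end{equation}
Each of the following four bounds holds with probability at least $1-\delta/6$:
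\begin{align*}
\sum_tu_t\eta_t&\leq\frac18\sum_tu_t^2+CL,&\max_t\eta_t^2&\leq CL,\\
\sum_tu_t^2&\geq\frac34W-CL,&\sum_t\norm{X_t}_{V_t^{-1}}^2&\leq2\sum_t\Tr(V_t^{-1}\Sigma_t)+CL.
\end{align*}
The first follows from Markov's inequality for the supermartingale $\exp(\sum_t(u_t\eta_t/4-u_t^2/32))$. The second is a union bound, and the last two follow from Lemma~\ref{lem:chernoff}. By Lemmas~\ref{lem:potential} and \ref{lem:logdet},
\begin{equation}\label{eq:potential}
\sum_{t=1}^T\Tr(V_t^{-1}\Sigma_t)\leq\log\det(V_T/\lambda)\leq(1+\log T)\,\gamma(T/\lambda)\leq CL\lambda.
\end{equation}
Substituting into \eqref{eq:onssum} gives $0\leq W-\frac{21}{16}W+CL^2\lambda$. Hence $W\leq CL^2\lambda$.
\end{proof}

\subsection{Supporting Lemmas}
The recursion \eqref{eq:forward} satisfies one energy inequality forwards in time, and its adjoint satisfies another backwards in time. The first bounds the noise of a test. The second bounds the total error that the tests fail to detect.

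\begin{lemma}\label{lem:energy}
Fix $0\leq j\leq J$ and $s\leq t\leq T$, and run \eqref{eq:forward} from $z_s=v$.
\begin{itemize}
\item[(a)] We have $\norm{z_r}_{V_r^{-1}}\leq\norm{v}_{V_s^{-1}}$ for $s\leq r\leq t$, and $\sum_{r=s}^t\norm{y_r}_{\Sigma_{r,j}}^2\leq\rho_j\norm{v}_{V_s^{-1}}^2$.
\item[(b)] For any vector $u$, define $u_{t+1}=u$ and $u_r=(I-\rho_jV_r^{-1}\Sigma_{r,j})u_{r+1}$ for $r=t,\dots,1$. Then $\ip{z_{t+1},u}=\ip{v,u_s}$ and $\rho_j\sum_{r=1}^t\norm{u_r}_{\Sigma_{r,j}}^2\leq\norm{u}_{V_t}^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A_r=\rho_jV_r^{-1/2}\Sigma_{r,j}V_r^{-1/2}$. Since $0\preceq\Sigma_{r,j}\preceq I$ and $\rho_j\leq\lambda$, we have $0\preceq A_r\preceq I$.

For (a), let $\xi=V_r^{-1/2}z_r$. Then $V_r^{-1/2}z_{r+1}=(I-A_r)\xi$ and $\norm{y_r}_{\Sigma_{r,j}}^2=\rho_j\ip{\xi,A_r\xi}$. Since $(I-A_r)^2+A_r\preceq I$,
\[
\norm{z_{r+1}}_{V_r^{-1}}^2+\rho_j^{-1}\norm{y_r}_{\Sigma_{r,j}}^2\leq\norm{z_r}_{V_r^{-1}}^2.
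\]
These inequalities telescope because $V_{r+1}^{-1}\preceq V_r^{-1}$.

For (b), the two recursions are adjoint, so $\ip{z_{r+1},u_{r+1}}=\ip{z_r,u_r}$ for $s\leq r\leq t$. This proves the identity. Now let $\xi=V_r^{1/2}u_{r+1}$, so that $V_r^{1/2}u_r=(I-A_r)\xi$. Since $(I-A_r)^2(I+A_r)\preceq I$,
\[
\norm{u_r}_{V_r}^2+\rho_j\norm{u_r}_{\Sigma_{r,j}}^2\leq\norm{u_{r+1}}_{V_r}^2.
\]
These inequalities telescope because $V_{r-1}\preceq V_r$.
\end{proof}

\section{Missing Proofs}\label{app:missing}
We repeatedly use that $p_t\geq q_tw_t$, and hence that $\Sigma_t\succeq\sum_xq_t(x)\phi_t(x)\phi_t(x)^\top$.

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Let $q$ be the $j$-th design in component (i), and let $\Lambda=\sum_xq(x)\phi_t(x)\phi_t(x)^\top$. The partial derivative of its objective with respect to $q(x)$ is $\norm{\phi_t(x)}_{(\Lambda+I/n_j)^{-1}}^2$. At a maximiser over the simplex, no partial derivative exceeds the $q$-average of the partial derivatives, which is $\Tr(\Lambda(\Lambda+I/n_j)^{-1})$. This trace is at most $D_j$, because $\Lambda$ has rank at most $K$ and $\Lambda\preceq\sum_xq(x)xx^\top$. Since $\Sigma_t\succeq\Lambda/Q$,
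\begin{equation}\label{eq:design}
\norm{\phi_t(x)}_{(\Sigma_t+I/n_j)^{-1}}^2\leq QD_j\qquad\text{for all }x\in\A_t.
\end{equation}
On band $j$, we have $\Sigma_t+I/n_j\preceq2\Sigma_t$. Cauchy--Schwarz on this band gives (a). Bounding the eigenvalues of $\Sigma_t$ from above on the relevant bands, \eqref{eq:design} also gives
\begin{equation}\label{eq:norms}
\begin{gathered}
\norm{v_{t,j}(x)}^2\leq\frac{3QD_j}{n_j}\quad(1\leq j\leq J),\qquad\norm{v_{t,J+1}(x)}^2\leq\frac{2QD_J}{T},\\
\norm{\phi_t(x)-v_{t,0}(x)}^2\leq\frac{2QD_0}{n_0}.
\end{gathered}
\end{equation}
For every $j$, we have $T/n_j\leq\lambda\leq\gamma(n_j)$. Evaluating \eqref{eq:Gamma} at $n_0$ and at $n_j$ therefore shows that
\[
\lambda\leq\lambda\sqrt{D_0}\leq\Gamma,\qquad D_j\sqrt{T/n_j}\leq\Gamma.
\]
These inequalities give $\lambda D_j/\rho_j\leq\Gamma$. They also give $D_J\leq\Gamma$, and hence (c).

It remains to bound $\rho_j\sum_t\sigma_{t,j}^2$. For $j\geq1$, \eqref{eq:norms} and $V_t\succeq\lambda I$ give
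\[
\rho_j\sum_t\sigma_{t,j}^2\leq\rho_j\frac{3QD_jT}{\lambda n_j}=3QD_j\sqrt{T/n_j}\leq3Q\Gamma.
\]
For $j=0$, component (ii) and $V_t\preceq2V_{t-1}$ give
\[
\max_x\norm{\phi_t(x)}_{V_t^{-1}}^2\leq\max_x\norm{\phi_t(x)}_{V_{t-1}^{-1}}^2\leq Q\Tr(V_{t-1}^{-1}\Sigma_t)\leq2Q\Tr(V_t^{-1}\Sigma_t).
\]
Combining this with \eqref{eq:potential}, \eqref{eq:norms}, $\lambda n_0=T$ and $D_0\leq\lambda$,
\[
\sum_t\sigma_{t,0}^2\leq4Q\sum_t\Tr(V_t^{-1}\Sigma_t)+\frac{4QD_0T}{\lambda n_0}\leq CL^2\lambda.
\]
Multiplying by $\rho_0=\sqrt{D_0}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diam}]
Let $u=\theta'-\theta$, and define $u_t,\dots,u_1$ as in Lemma~\ref{lem:energy}(b). This single sequence serves every starting round and every action. Fix $s\in\mathcal I$ and $x\in\A_s$, and let $v=v_{s,j}(x)$. Both $\theta$ and $\theta'$ pass the test $(s,x,j,t)$, so
\[
\abs{\ip{v,u}-\ip{v,u_s}}=\abs{\ip{v-z_{t+1},u}}\leq2\beta\sqrt{\rho_j}\,\sigma_{s,j}.
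\]
By Lemma~\ref{lem:explore}(a),
\[
\ip{v,u}^2\leq8\beta^2\rho_j\sigma_{s,j}^2+2\ip{v,u_s}^2\leq8\beta^2\rho_j\sigma_{s,j}^2+4QD_j\norm{u_s}_{\Sigma_{s,j}}^2.
\]
The right-hand side does not depend on $x$. Sum over $s\in\mathcal I$ and apply Lemma~\ref{lem:energy}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Consider a round with $b_t>0$, and let $x$ be an uncertain action attaining $b_t$. Let $\tilde x_t$ be the action that component (iii) selects from the level of $x$, and put $\tilde b_t=\norm{\tilde x_t}_{V_{m(t)}^{-1}}^2$. Then
\[
\frac1\tau<b_t\leq\tilde b_t\leq\frac1\lambda,\qquad w_t(\tilde x_t)\geq\frac{w_t(x)}{2}\geq\frac{1}{2\tau\tilde b_t}.
\]
Group these rounds into classes according to the interval $(B,2B]$ containing $\tilde b_t$, where $B=2^i/\tau$ and $i\geq0$. There are at most $CL$ non-empty classes. It therefore suffices to show that a class $\mathcal T$ of size $N\geq1$ satisfies $NB\lambda\leq CL^3\Psi^2/\tau$.

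Let $\pi=1/(4Q\tau B)\leq1$, so that $\Sigma_t\succeq\pi\tilde x_t\tilde x_t^\top$ for $t\in\mathcal T$. Define
\[
U_t=\lambda I+\pi\sum_{r\in\mathcal T,\,r\leq t}\tilde x_r\tilde x_r^\top\preceq V_t.
\]
For $r\in\mathcal T$ with $r\leq t$, we have $\tilde x_r\tilde x_r^\top\preceq\tilde b_rV_{m(r)}\preceq2BV_{m(t)}$. At most $\tau$ rounds lie in $(m(t),t]$, so
\[
U_t\preceq U_{m(t)}+2\pi\tau B\,V_{m(t)}\preceq2V_{m(t)}.
\]
Hence every $t\in\mathcal T$ satisfies $\pi\norm{\tilde x_t}_{U_t^{-1}}^2\geq\pi B/2=1/(8Q\tau)$. By Lemma~\ref{lem:potential},
\[
\frac{N}{8Q\tau}\leq\log\det(U_T/\lambda)=\log\det(I+n\Sigma),\qquad n=\frac{\pi N}{\lambda}=\frac{N}{4Q\tau B\lambda}\leq T,
\]
where $\Sigma=N^{-1}\sum_{t\in\mathcal T}\tilde x_t\tilde x_t^\top$ is a covariance.

If $n\geq1$, then Lemma~\ref{lem:logdet} and $N\leq T$ give $N\leq CQL\min\{T,\tau\gamma(n)\}\leq CQL\Psi\sqrt n$. Consequently,
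\[
NB\lambda=\frac{N^2}{4Q\tau n}\leq\frac{CL^3\Psi^2}{\tau}.
\]
If $n<1$, then $B\lambda\leq1$ and $\Psi\geq\tau$ give $NB\lambda\leq N\leq4Q\tau\leq4Q\Psi^2/\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:median}]
Let $N=\ceil{32\log(2/\delta)}$, and let $W$ be the smallest integer such that at least $3N/8$ of the first $N$ delays are at most $W$. The learner plays arbitrarily up to round $N+W$, by the end of which it knows $W$. With probability at least $1-2e^{-N/32}\geq1-\delta$, the empirical distribution function of these delays is uniformly within $1/8$ of the true one \citep{Massart1990}. On this event, $W\leq\tau_{\mathrm{med}}$, and the probability $p$ that a fresh delay is at most $W$ satisfies $p\geq1/4$. The initial phase costs at most $2N+2\min\{T,\tau_{\mathrm{med}}\}$, which is within the claimed bound.

The learner then runs Algorithm~\ref{alg} on the rewards $Y_t'=\chi_tY_t/2$, where $\chi_t=\mathbf 1\{\tau_t\leq W\}$. Each $Y_t'$ is known by the end of round $t+W$. Its conditional mean is $\ip{X_t,p\theta^*/2}$, and its noise $(\chi_t\eta_t+(\chi_t-p)\ip{X_t,\theta^*})/2$ satisfies Assumption~\ref{ass:noise}. Theorem~\ref{thm:upper} bounds the regret for the parameter $p\theta^*/2$. The true regret is larger by the factor $2/p\leq8$.
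\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
\emph{Step 1: the posterior.} We argue by induction over the blocks. Given the history, the learner's choices, the index $i^*$ and the vectors $g_i$ with $i\neq i^*$ do not depend on $\vartheta$. The remaining likelihood factors are Gaussian in $\vartheta$, so the posterior stays Gaussian and its precision only increases. In particular, $\alpha^2S\preceq I/4$, and \eqref{eq:plant} is well defined. Observing $g_{i^*}$ adds $\alpha^2(I-\alpha^2S)^{-1}\preceq2\alpha^2I$ to the precision. A reward for action $z$ adds $zz^\top$. Since $\sigma^2T\leq b^2\leq1/2$,
\[
\Tr(S^{-1})\leq\frac{d}{\sigma^2}+2\alpha^2dM+dT\leq\frac{2d}{\sigma^2}.
\]
Cauchy--Schwarz gives $\Tr(S)\geq d^2/\Tr(S^{-1})\geq d\sigma^2/2$.

Fix a block and put $A=\alpha S$. Then $\norm{A}_{\mathrm{op}}\leq\sigma/(2\sqrt M)$ and $\Tr(A)\geq4\Delta$. Given $\mathcal G$ and $i^*$, the pair $(\vartheta,g_{i^*})$ is jointly Gaussian, with $g_{i^*}\sim\mathcal N(0,I)$ and cross-covariance $A$. Thus $\vartheta'=\vartheta-Ag_{i^*}$ is independent of $g_{i^*}$ and has law $\mathcal N(\bar\vartheta,S-A^2)$. None of these laws depends on $i^*$. Hence, given $\mathcal G$, the variables $i^*,\vartheta',g_1,\dots,g_k$ are independent, and each $g_i$ is standard Gaussian.

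\emph{Step 2: the learner does not find the hidden action.} Condition on $\mathcal G$, on $\vartheta'$ and on the matrix $G$ with columns $g_1,\dots,g_k$. Let $\Prob_i$ be the law of the block when $i^*=i$, under which the parameter is $\vartheta'+Ag_i$. Let $\Prob_0$ be its law when the same actions are offered and the parameter is $\vartheta'$. Write $i_t$ for the index of the action played, taking the smallest if actions coincide. The chain rule for relative entropy gives
\[
\frac1k\sum_{i=1}^k\mathrm{KL}(\Prob_0,\Prob_i)=\frac{1}{2k}\,\E_{\Prob_0}\sum_{t\in\text{block}}\norm{G^\top Az_{i_t}}^2\leq\frac{T\sigma^2d}{4M^2k}\norm{G}_{\mathrm{op}}^2.
\]
A $d\times k$ standard Gaussian matrix satisfies $\E\norm{G}_{\mathrm{op}}\leq\sqrt d+\sqrt k$ \citep[Theorem~7.3.1]{Vershynin2018}. The variance of this norm is at most one, by the Gaussian Poincar\'e inequality. So $\E\norm{G}_{\mathrm{op}}^2\leq5d$, and the last display has expectation at most $5b^2\mu d/(4M^2k)\leq5/256$. By the inequalities of Pinsker and Jensen, every round of the block satisfies
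\[
\Prob(i_t=i^*)\leq\frac1k+\sqrt{\frac{5}{512}}\leq\frac35.
\]

\emph{Step 3: the hidden action is good.} Write $g=g_{i^*}$ and $z=z_{i^*}$, with coordinates $g^{(p)}$ and $z^{(p)}$. Then
\begin{align*}
\ip{z,\vartheta}-\sqrt{2/\pi}\,\Tr(A)={}&\ip{z,\vartheta'}+\sum_pA_{pp}\big(\abs{g^{(p)}}-\sqrt{2/\pi}\big)\\
&+\sum_{p<q}A_{pq}\big(z^{(p)}g^{(q)}+z^{(q)}g^{(p)}\big).
\end{align*}
Given $\mathcal G$ and $\vartheta'$, the terms on the right are centred and pairwise uncorrelated, because the coordinates of $g$ are independent and symmetric. The second moment of the right-hand side is therefore at most
\[
\E\norm{\vartheta'}^2+2\E\Tr(A^2)\leq2\E\norm{\vartheta}^2=2\sigma^2d.
\]
Since $\sqrt{2/\pi}\,\Tr(A)\geq3\Delta$, Chebyshev's inequality gives $\Prob(\ip{z,\vartheta}<2\Delta)\leq2\sigma^2d/\Delta^2=512M/d$.

\emph{Step 4: the other actions are worse.} By Markov's inequality, the event $\mathcal E=\{\norm{\vartheta}^2\leq20\sigma^2d\}$ has probability at least $19/20$. On $\mathcal E$, we have $\norm{\vartheta}^2\leq20b^2/n\leq1/n$. Given $i^*$ and $\vartheta$, each $z_i$ with $i\neq i^*$ is uniform on the cube. Hoeffding's inequality gives
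\[
\Prob\Big(\mathcal E\text{ and }\max_{i\neq i^*}\ip{z_i,\vartheta}>\Delta\Big)\leq k\exp\Big(-\frac{\Delta^2}{40\sigma^2d}\Big)=k\exp\Big(-\frac{d}{10240M}\Big).
\]
Finally, $\mu\leq d$ and $k\leq d$ imply $M/d\leq(8b+d_0^{-1/2})/\sqrt k$. For small enough $b$ and large enough $d_0$, both the last bound and that of Step~3 are at most $1/20$, uniformly in $k$. With probability at least $1-3/5-3/20=1/4$, the event $\mathcal E$ then holds, the hidden action has mean at least $2\Delta$, and the learner plays an action with mean at most $\Delta$.
\end{proof}

\section{Standard Results}
For completeness, we state and prove the three standard facts used above.

\begin{lemma}\label{lem:chernoff}
Let $Z_t\in[0,B]$ be $\mathcal F_{t+1}$-measurable for $t\leq T$. Each of the following holds with probability at least $1-\delta$:
\[
\sum_tZ_t\leq2\sum_t\E_t[Z_t]+B\log(1/\delta),\qquad\sum_tZ_t\geq\frac34\sum_t\E_t[Z_t]-2B\log(1/\delta).
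\]
\end{lemma}
\begin{proof}
By scaling, take $B=1$. For $u\in[0,1]$, we have $e^u\leq1+2u$ and $e^{-u/2}\leq1-3u/8$. Hence $\exp\sum_t(Z_t-2\E_t[Z_t])$ and $\exp\sum_t(3\E_t[Z_t]/8-Z_t/2)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Elliptical Potential Lemma]\label{lem:potential}
Let $U_0=\lambda I$ and $U_t=U_{t-1}+S_t$, where each $S_t\succeq0$ has finite rank. Then $\sum_{t=1}^T\Tr(U_t^{-1}S_t)\leq\log\det(U_T/\lambda)$.
\end{lemma}
\begin{proof}
The eigenvalues $u_i$ of $U_t^{-1/2}S_tU_t^{-1/2}$ lie in $[0,1)$. They satisfy
\[
\sum_iu_i\leq-\sum_i\log(1-u_i)=\log\det(U_t/\lambda)-\log\det(U_{t-1}/\lambda).
\]
Sum over $t$.
\end{proof}

\begin{lemma}\label{lem:logdet}
Under Assumption~\ref{ass:dim}, every covariance $\Sigma$ and every $n\geq1$ satisfy
\[
\log\det(I+n\Sigma)\leq(1+\log n)\,\gamma(n).
\]
Conversely, for integer $n$, $\Tr(\Sigma(\Sigma+I/n)^{-1})$ is at most four times the maximum information gain $\sup_{x_1,\dots,x_n\in\X}\frac12\log\det(I+\sum_ix_ix_i^\top)$.
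\end{lemma}
\begin{proof}
We have $\log\det(I+n\Sigma)=\int_0^n\Tr(\Sigma(I+u\Sigma)^{-1})\,du$. The integrand is at most $1$ for $u\leq1$, and at most $\gamma(n)/u$ for $1\leq u\leq n$. This proves the first claim.

For the converse, draw $x_1,\dots,x_n$ independently from the distribution that defines $\Sigma$, and let $U_i=I+\sum_{l\leq i}x_lx_l^\top$. Then
\[
\log\det U_n=\sum_i\log\big(1+\norm{x_i}_{U_{i-1}^{-1}}^2\big)\geq\frac12\sum_i\norm{x_i}_{U_{i-1}^{-1}}^2.
\]
By operator convexity of the inverse, the expectation of the right-hand side is at least $\frac n2\Tr(\Sigma(I+n\Sigma)^{-1})=\frac12\Tr(\Sigma(\Sigma+I/n)^{-1})$.
\end{proof}

\end{document}
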